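\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\cV}{cV}
\DeclareMathOperator{\pspan}{pspan}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\ess}{\mathcal{S}}
\newcommand{\tee}{\mathcal{T}}
\newcommand{\Pe}{\mathcal{P}}
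\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\title{The cosine measure of a function via inscribed balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosine measure of a function at a point is a threshold: a set of unit
vectors whose cosine measure exceeds it contains a descent direction. Hare,
Jarry-Bolduc and Planiden introduced this quantity and characterized its
values $-1$, $0$ and $1$. They also proved that positive values can be computed
by second-order conic programming when the descent directions are described by
polyhedral cones meeting only at the origin. We give short proofs of these
theorems. The computational theorem follows from one chain of equivalences,
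which expresses that a Euclidean ball fits inside a union of cones. The chain
yields the value for each cone, the value for the union and all cosine vectors
at once. It also applies to cones that touch along their boundaries or are not
polyhedral.
\end{abstract}

\noindent\textbf{Keywords} Cosine measure $\cdot$ Descent directions $\cdot$
Incenter $\cdot$ Second-order conic program

\section{Introduction}\label{sec:intro}

A \emph{direct search method} looks for descent along a prescribed set of
directions, typically a \emph{positive spanning set} \cite{Davis}, whose
quality is expressed by its \emph{cosine measure} \cite{KLT}. At a nonsmooth or
stationary point, a positive cosine measure may not be enough to find descent.
To say how much is enough, Hare, Jarry-Bolduc and Planiden \cite{HJP} defined
the \emph{cosine measure of a function} at a point. Three theorems are central
to their paper: a descent guarantee \cite[Theorem 10]{HJP}, a characterization
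of the special values \cite[Theorem 13]{HJP}, and the correctness of an
algorithm for the positive case \cite[Theorem 29]{HJP}.

The last of these is the most substantial, and our main purpose is to simplify
its proof. The argument in \cite{HJP} first reduces the problem to one cone. It
then moves an inner maximization to the boundary of that cone, projects onto
the facet hyperplanes, uses the fact that the nearest projection stays in the
cone, and converts the lengths of the projections into sines. Finally, it
enlarges the domain of the outer problem twice to reach a second-order conic
program (SOCP). We work with the feasible points of the SOCP instead. For a
unit vector $\uu$ and $t>0$, the constraints say that the open ball with center
$\uu$ and radius $t$ lies in the cone. An upper bound on the cosines between
$\uu$ and the non-descent directions says that the same ball misses all
non-descent rays. Hence the cosine measure problem and the family of SOCPs have
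the same level sets, and no separate reduction, boundary analysis or projection
onto facets is required.

The ingredients are elementary and have a history. The largest ball in a convex
cone with center on the unit sphere defines the \emph{inradius} and
\emph{incenter} studied by Henrion and Seeger \cite{HS1,HS2}, who also work
with ball-generated and revolution cones; the inradius goes back at least to
Goffin \cite{Goffin}. That the SOCP finds the incenter is remarked in
\cite{HJP}, after the proof. The same max-min problem appears in recent work on
smallest enclosing circular cones \cite{MC}, and the relation between nearest
points of a cone and of its set of unit vectors is treated in \cite{BBW}. From
\cite[Lemmas 22, 23 and 28]{HJP} we keep two ideas: connectedness selects one
cone, and scaling and convexity give uniqueness. What is new here is the
arrangement: we measure the distance to the generally nonconvex cone of
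non-descent rays, at every unit vector, before any optimization takes place. No
result of the papers cited in this paragraph is assumed.

We also reprove the other two theorems. The only nontrivial part of
\cite[Theorem 13]{HJP}, concerning the value $0$, is obtained there by citing
\cite{AHJ}. We derive it from a single separation inequality. The underlying
link between the cosine measure and the convex hull is known; see
\cite[Proposition 7]{KR} and \cite[Lemma 5.1]{FS} for finite sets.

Section \ref{sec:prel} fixes the notation. Section \ref{sec:function} proves
the descent guarantee and the characterization. Section \ref{sec:algo}, which
does not use these two results, proves the computational theorem. Section
\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prel}

As in \cite{HJP}, $\Sn$ denotes the unit sphere of $\R^n$. We write $B(\uu,t)$
for the \emph{open} Euclidean ball with center $\uu$ and radius $t$, and
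$\ee_1,\dots,\ee_n$ for the coordinate vectors. Interior, closure and convex
hull are denoted by $\intt$, $\cl$ and $\conv$. The boundary of a
\emph{half-space} always contains the origin. The \emph{positive span}
$\pspan(\ess)$ consists of the finite nonnegative combinations of vectors of
$\ess$, and $\ess$ is a \emph{positive spanning set} of a subspace $L$ if
$\pspan(\ess)=L$.

\begin{definition}[Cosine measure]
For a non-empty set $\ess\subseteq\Sn$, let
$h_\ess(\uu)=\sup_{\dd\in\ess}\uu^\top\dd$. The \emph{cosine measure} and the
\emph{cosine vector set} of $\ess$ are
\[
\cm(\ess)=\min_{\uu\in\Sn}h_\ess(\uu),\qquad
\cV(\ess)=\argmin_{\uu\in\Sn}h_\ess(\uu).
\]
By convention, $\cm(\emptyset)=-1$ and $\cV(\emptyset)=\emptyset$.
\end{definition}

The minimum exists because $h_\ess$ is $1$-Lipschitz. Since
$h_\ess=h_{\cl\ess}$, taking the closure changes neither $\cm$ nor $\cV$.

We need the textbook fact that a full-dimensional polyhedral cone is the
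intersection of its facet half-spaces. The proof in \cite{HJP} relies on it as
well.

\begin{proposition}[{\cite[Theorem 7.1]{Schrijver}}]\label{prop:facets}
Let $\ess$ be a finite set that spans $\R^n$, and let
\[
\Pe(\ess)=\bigl\{\pp\in\Sn:\ \pp^\top\dd\ge0\text{ for all }\dd\in\ess,\ \
\dim\spann\{\dd\in\ess:\pp^\top\dd=0\}=n-1\bigr\}.
\]
Then $\Pe(\ess)$ is finite and
$\pspan(\ess)=\{\y\in\R^n:\pp^\top\y\ge0\text{ for all }\pp\in\Pe(\ess)\}$.
\end{proposition}

\section{Cosine measure of a function}\label{sec:function}

Fix $f:\dom f\subseteq\R^n\to\R$ and $\x\in\dom f$. A vector $\dd\in\Sn$ is a
\emph{descent direction} if $f(\x+t\dd)<f(\x)$ for all sufficiently small
$t>0$. Let $D^c$ be the set of unit vectors that are not descent directions.

\begin{definition}[Cosine measure of $f$ at $\x$ \cite{HJP}]
We set $\cm(f;\x)=\cm(D^c)$ and $\cV(f;\x)=\cV(D^c)$.
\end{definition}

The descent guarantee is a consequence of monotonicity. The assumption in
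\cite{HJP} that $\ess$ is closed can be dropped.

\begin{theorem}[{\cite[Theorem 10]{HJP}}]\label{thm:descent}
Let $\ess\subseteq\Sn$ satisfy $\cm(\ess)>\cm(f;\x)$. Then for every orthogonal
matrix $R$, the set $R\ess$ contains a descent direction of $f$ at $\x$.
\end{theorem}

\begin{proof}
By its definition, $\cm$ is invariant under orthogonal maps and nondecreasing
under inclusion. So $R\ess\subseteq D^c$ would give
$\cm(\ess)=\cm(R\ess)\le\cm(f;\x)$.
\end{proof}

Next come the special values.

\begin{theorem}[{\cite[Theorem 13]{HJP}}]\label{thm:values}
The cosine measure of $f$ at $\x$ has the following properties.
\begin{enumerate}[(i)]
\item $\cm(f;\x)=-1$ if and only if $|D^c|\le1$.
\item $\cm(f;\x)\le0$ if and only if $D^c$ lies in a closed half-space.
\item Suppose $\pspan(\cl D^c)\ne\R^n$. Then $\cm(f;\x)=0$ if and only if
$\cl D^c$ contains a positive spanning set of a subspace $L$ with
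$1\le\dim L<n$.
\item $\cm(f;\x)=1$ if and only if $\cl D^c=\Sn$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tee=\cl D^c$. The case $\tee=\emptyset$ holds by convention, so assume
$\tee\ne\emptyset$. For $\uu\in\Sn$, the conditions $h_\tee(\uu)=-1$,
$h_\tee(\uu)\le0$ and $h_\tee(\uu)=1$ mean, respectively, that $\tee=\{-\uu\}$,
that $\tee\subseteq\{\y:\uu^\top\y\le0\}$, and (by compactness) that
$\uu\in\tee$. This proves (i), (ii) and (iv).

For (iii), let $\y$ lie outside the compact convex set $\conv\tee$, let $\z$ be
the nearest point of that set, and put $\uu=(\y-\z)/\|\y-\z\|$. Then
$h_\tee(\uu)\le\uu^\top\z<\uu^\top\y\le\|\y\|$. Thus
\begin{equation}\label{eq:sep}
\y\notin\conv\tee\quad\Longrightarrow\quad\cm(\tee)<\|\y\|.
\end{equation}

If $\cm(\tee)=0$, then $\zero\in\conv\tee$ by \eqref{eq:sep}, say
$\zero=\sum_{j=1}^m\lambda_j\dd_j$ with $\lambda_j>0$ and $\dd_j\in\tee$. The
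cone $L=\pspan\{\dd_1,\dots,\dd_m\}$ then contains every $-\dd_j$, so it is a
nonzero subspace. It is proper because $L\subseteq\pspan(\tee)$.

Conversely, suppose that $L$ is as in (iii). Given $\uu\in\Sn$, choose
$\vv\in L\setminus\{\zero\}$ with $\uu^\top\vv\ge0$. As $\vv\in\pspan(\tee)$,
some $\dd\in\tee$ has $\uu^\top\dd\ge0$. Hence $\cm(\tee)\ge0$. The cone
$\pspan(\tee)\ne\R^n$ contains $\conv\tee$ and omits arbitrarily short vectors,
so \eqref{eq:sep} gives $\cm(\tee)\le0$.
\end{proof}

\section{Computing the cosine measure of a function}\label{sec:algo}

Throughout this section we make two assumptions.
\begin{enumerate}
\item[(A1)] No closed half-space contains $D^c$.
\item[(A2)] $\Sn\setminus\cl D^c=\Sn\cap\bigcup_{i=1}^k\intt C_i$, where
$C_i=\pspan(\ess_i)$, each $\ess_i$ is a finite set of nonzero vectors, and the
sets $\intt C_i$ are pairwise disjoint.
\end{enumerate}
These are the hypotheses of \cite[Theorem 29]{HJP}, except that the condition
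$C_i\cap C_j=\{\zero\}$ for $i\ne j$ has been weakened to disjointness of the
interiors. The procedure to be justified is Algorithm 2 of \cite{HJP}.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Computing $\cm(D^c)$ and $\cV(D^c)$ under (A1) and (A2)}
\label{alg:socp}
\textbf{0.} Let $J=\{i:\intt C_i\ne\emptyset\}$. If $J=\emptyset$, return
$\cm(D^c)=1$ and $\cV(D^c)=\Sn$.\;
\textbf{1.} For each $i\in J$, let $\Pe_i=\Pe(\ess_i)$ and find a solution
$(t_i^*,\uu_i^*)$ of
\[
(\mathrm{SOCP}_i)\qquad
\max_{t,\,\uu}\ \{t:\ \|\uu\|\le1,\ \ \pp^\top\uu\ge t
\text{ for all }\pp\in\Pe_i\}.
\]
\textbf{2.} Return
\[
\cm(D^c)=\min_{i\in J}\sqrt{1-(t_i^*)^2},\qquad
\cV(D^c)=\{\uu_i^*:\ i\in J,\ t_i^*=\max_{j\in J}t_j^*\}.
\]
\end{algorithm}
\medskip

By (A1), $D^c$ is non-empty, so no $C_i$ equals $\R^n$. Therefore
$\zero\notin\intt C_i$, and $\Pe_i\ne\emptyset$ for $i\in J$ by Proposition
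\ref{prop:facets}. To treat one cone and the whole union together, define
\[
\tee_I=\Sn\setminus\bigcup_{i\in I}\intt C_i
\qquad\text{for }\emptyset\ne I\subseteq J.
\]
Then $\tee_I\supseteq\tee_J=\cl D^c$. The set $\tee_{\{i\}}$ is written
$(\ess_i^\circ)^c$ in \cite{HJP}. The following lemma identifies the level sets
of $h_{\tee_I}$.

\begin{lemma}\label{lem:ball}
Let $\emptyset\ne I\subseteq J$, $\uu\in\Sn$ and $0<t\le1$. Then
$h_{\tee_I}(\uu)\le\sqrt{1-t^2}$ if and only if $(t,\uu)$ is feasible for
$(\mathrm{SOCP}_i)$ for some $i\in I$.
\end{lemma}

\begin{proof}
Put $h=h_{\tee_I}(\uu)$. By (A1) we have $h>0$, so
\[
\inf_{s\ge0,\ \dd\in\tee_I}\|\uu-s\dd\|^2=\inf_{s\ge0}\,(1-2sh+s^2)=1-h^2.
\]
This gives the first equivalence in the chain
\begin{align*}
h\le\sqrt{1-t^2}
&\iff B(\uu,t)\text{ misses }\{s\dd:s\ge0,\ \dd\in\tee_I\}\\
&\iff B(\uu,t)\subseteq\textstyle\bigcup_{i\in I}\intt C_i\\
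&\iff \text{for some }i\in I,\ \ B(\uu,t)\subseteq C_i\\
&\iff \text{for some }i\in I,\ \ \pp^\top\uu\ge t\text{ for all }\pp\in\Pe_i.
\end{align*}
The second holds because the union omits $\zero$ and is invariant under
positive scaling, so its complement consists of the rays through $\tee_I$. The
third holds because the ball is open and connected, and the sets $\intt C_i$
are open and disjoint. The fourth follows from Proposition \ref{prop:facets},
since the infimum of $\pp^\top\y$ over $\y\in B(\uu,t)$ is $\pp^\top\uu-t$.
\end{proof}

It remains to take $t$ as large as possible.

\begin{theorem}[{cf.\ \cite[Theorem 29]{HJP}}]\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. For each $i\in J$, the program
$(\mathrm{SOCP}_i)$ has a unique solution $(t_i^*,\uu_i^*)$. It satisfies
$\|\uu_i^*\|=1$ and
\begin{equation}\label{eq:onecone}
\cm(\tee_{\{i\}})=\sqrt{1-(t_i^*)^2}
=\max_{\pp\in\Pe_i}\sqrt{1-(\pp^\top\uu_i^*)^2}.
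\end{equation}
Moreover, Algorithm \ref{alg:socp} returns the cosine measure and the entire
cosine vector set of $D^c$.
\end{theorem}

\begin{proof}
If $J=\emptyset$, then $\cl D^c=\Sn$, so $h_{D^c}=1$ on $\Sn$ and Step 0 is
correct. Assume $J\ne\emptyset$.

The program $(\mathrm{SOCP}_i)$ maximizes the continuous function
$\uu\mapsto\min_{\pp\in\Pe_i}\pp^\top\uu$ over the closed unit ball. This
function is positive on $\intt C_i$, so a solution exists and $0<t_i^*\le1$.
Every optimal $\uu$ has norm $1$, since otherwise it could be scaled up. The
optimal vectors thus form a convex subset of $\Sn$, which must be a single
point.

Let $\emptyset\ne I\subseteq J$ and $\tau=\max_{i\in I}t_i^*$. By Lemma
\ref{lem:ball} with $t=\tau$, the unit vectors $\uu$ satisfying
$h_{\tee_I}(\uu)\le\sqrt{1-\tau^2}$ are exactly the $\uu_i^*$ with $i\in I$ and
$t_i^*=\tau$. The inequality is never strict: otherwise, as
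$h_{\tee_I}(\uu)>0$, the lemma would make
$t=\sqrt{1-h_{\tee_I}(\uu)^2}>\tau$ feasible. Hence
\[
\cm(\tee_I)=\sqrt{1-\tau^2},\qquad
\cV(\tee_I)=\{\uu_i^*:\ i\in I,\ t_i^*=\tau\}.
\]
For $I=J$, this is Step 2. For $I=\{i\}$, it gives \eqref{eq:onecone}, because
$t_i^*=\min_{\pp\in\Pe_i}\pp^\top\uu_i^*>0$.
\end{proof}

The weaker form of (A2) is useful even for polynomials.

\begin{example}
Let $f(\x)=-(x_1x_2\cdots x_n)^2$ with $n\ge2$. At the origin, $D^c$ consists
of the unit vectors with a zero coordinate. It contains every $\pm\ee_j$, so
(A1) holds, and (A2) holds with the $2^n$ closed orthants. Neighboring orthants
share a facet, which \cite[Theorem 29]{HJP} does not allow. For the orthant
with sign vector $\boldsymbol\sigma$, the constraints read $\sigma_ju_j\ge t$
for all $j$, so $t^*=1/\sqrt n$ and $\uu^*=\boldsymbol\sigma/\sqrt n$. Theorem
\ref{thm:main} gives
\[
\cm(f;\zero)=\sqrt{1-1/n},\qquad
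\cV(f;\zero)=\{\boldsymbol\sigma/\sqrt n:\boldsymbol\sigma\in\{-1,1\}^n\}.
\]
\end{example}

\begin{remark}\label{rem:general}
The proofs use polyhedrality only to write
$C_i=\{\y:\pp^\top\y\ge0\text{ for all }\pp\in\Pe_i\}$ with
$\Pe_i\subseteq\Sn$ compact. They therefore hold for any closed convex cones
given in this form, although the programs may then have infinitely many
constraints. For instance, $f(\x)=x_1^2+x_2^2-x_3^2$ at the origin leads to two
Lorentz cones, with
$\Pe_\pm=\{(\cos\theta,\sin\theta,\pm1)^\top/\sqrt2:\theta\in\R\}$. Here
\[
\min_{\pp\in\Pe_\pm}\pp^\top\uu
=\Bigl(\pm u_3-\sqrt{u_1^2+u_2^2}\Bigr)\big/\sqrt2,
\]
so $\cm(f;\zero)=1/\sqrt2$ and $\cV(f;\zero)=\{\pm\ee_3\}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The cosine measure problem and the conic programs of \cite{HJP} describe the
same family of balls, one from outside the cones and the other from inside.
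This observation proves the computational theorem under a weaker hypothesis. By
Remark \ref{rem:general}, it also covers descent cones with infinitely many
generators, a type of cone proposed for further study in \cite{HJP}.

Disjointness of the interiors enters only in the third equivalence of Lemma
\ref{lem:ball}. For overlapping cones, the first two equivalences still
identify the cosine vectors with the centers of the largest balls in the union
that are centered on $\Sn$. Such a ball need not lie in a single cone, and we
have not addressed how to compute it.

\begin{thebibliography}{99}

\bibitem{AHJ}
C.~Audet, W.~Hare and G.~Jarry-Bolduc,
\emph{The cosine measure relative to a subspace},
Les Cahiers du GERAD G-2024-07, 2024.

\bibitem{BBW}
H.~H. Bauschke, M.~N. Bui and X.~Wang,
\emph{Projecting onto the intersection of a cone and a sphere},
SIAM J. Optim., 28 (2018), pp.~2158--2188.

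\bibitem{Davis}
C.~Davis,
\emph{Theory of positive linear dependence},
Amer. J. Math., 76 (1954), pp.~733--746.

\bibitem{FS}
J.~Forstater and T.~Strohmer,
\emph{Conic frames, cosine measure, and Gaussian frames},
arXiv:2611.19629, 2026.

\bibitem{Goffin}
J.-L. Goffin,
\emph{The relaxation method for solving systems of linear inequalities},
Math. Oper. Res., 5 (1980), pp.~388--414.

\bibitem{HJP}
W.~Hare, G.~Jarry-Bolduc and C.~Planiden,
\emph{The cosine measure of a function at a point},
arXiv:2608.07716, 2026.

\bibitem{HS1}
R.~Henrion and A.~Seeger,
\emph{On properties of different notions of centers for convex cones},
Set-Valued Var. Anal., 18 (2010), pp.~205--231.

\bibitem{HS2}
R.~Henrion and A.~Seeger,
\emph{Inradius and circumradius of various convex cones arising in
applications},
Set-Valued Var. Anal., 18 (2010), pp.~483--511.

\bibitem{KLT}
T.~G. Kolda, R.~M. Lewis and V.~Torczon,
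\emph{Optimization by direct search: new perspectives on some classical and
modern methods},
SIAM Rev., 45 (2003), pp.~385--482.

\bibitem{KR}
J.~Kone\v{c}n\'y and P.~Richt\'arik,
\emph{Simple complexity analysis of simplified direct search},
arXiv:1410.0390, 2014.

\bibitem{MC}
M.~Mathew and A.~Chandrashekaran,
\emph{Chebyshev direction of closed convex pointed cones},
arXiv:2612.17993, 2026.

\bibitem{Schrijver}
A.~Schrijver,
\emph{Theory of Linear and Integer Programming},
Wiley, Chichester, 1986.

\end{thebibliography}
\end{document}
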